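# A Direct Proof of Ergodicity for Regional Adaptive MCMC With Online Recursion

Claude

*Autonomous unpublished manuscript*

The RAPTOR sampler of Bai, Craiu, and Di Narzo is a Metropolis–Hastings algorithm whose proposal depends on a partition learned by online EM. We give a short, self-contained proof of their theorem. If the target is continuous on a compact support and the EM recursion is well defined with positive nonincreasing gains, then the sampler is ergodic. If the EM step sizes are also summable, then the adaptation parameter converges in probability. The proof rests on a one-step contraction inequality that can ignore a thin neighborhood of the region boundaries. It uses no coupling and no general theorem on adaptive samplers. Two examples show that the usual Diminishing Adaptation condition can fail for RAPTOR, and that the parameter need not converge without the support assumption.

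**Key Words:** Adaptive MCMC; Doeblin condition; Moving partition; Online EM.

## 1. INTRODUCTION

Adaptive Markov chain Monte Carlo (MCMC) methods learn their proposal distribution from their own output. Since the work of Haario, Saksman, and Tamminen (2001), such methods have been justified mainly by martingale decompositions (Andrieu and Moulines 2006; Laitinen and Vihola 2024) or by coupling (Roberts and Rosenthal 2007). Both approaches are usually applied by showing that successive transition kernels are close, uniformly over the current state. For multimodal targets, Craiu, Rosenthal, and Yang (2009) tuned a separate proposal in each cell of a fixed partition. Bai, Craiu, and Di Narzo (2011), henceforth BCD, let the partition move as well, and called the resulting sampler RAPTOR.

BCD base their ergodicity proof on the Containment and Diminishing Adaptation conditions of Roberts and Rosenthal (2007). A moving partition fits this framework poorly. However slowly a boundary moves, the points it passes exchange one proposal covariance for another, and Diminishing Adaptation can fail (Section 4.1). We know of no other proof of the theorem. BCD's detailed argument is in an online supplement that we have not seen, so our comparison is with the route described in their article.

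Our proof starts from the fact that, for a bounded target with compact support, every RAPTOR kernel dominates a fixed multiple of the target. To prove convergence in total variation it is enough to bound probabilities from below. For such a bound, states near a boundary can be credited with this multiple of the target and otherwise discarded. The loss is the *target* probability of the discarded set, so we never have to estimate how often the adaptive chain visits it. What remains is to bound the volume on which a quadratic polynomial is small.

Several ingredients have precedents. The contraction is a variant of Doeblin's classical argument, and minorization on a bounded support was used by Haario, Saksman, and Tamminen (2001). Freezing the kernel over a finite window, and deducing a weak law from blocks, are ideas of Roberts and Rosenthal (2007). The closest work on moving boundaries is that of Bardenet et al. (2015), who treated a relabeling sampler with quadratic cells, using a penalty and reprojections to avoid degenerate parameters. Fort et al. (2016) controlled discontinuous stochastic approximation updates by integrating their local oscillation against the target, while keeping a uniform continuity condition on the kernels. Our criterion applies a similar idea to the kernels themselves. Vihola (2011) studied whether an adapted covariance can collapse, a question that arises here for mixtures.

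Section 2 describes the algorithm, Section 3 states the results, and Section 4 gives the two examples. The Appendix contains the proofs.

## 2. REGIONAL ADAPTATION

### 2.1 Recursive Adaptation

Let $\pi$ denote the target distribution on $\mathcal S\subset\mathbb R^d$ and also its density, and let $N_d(x;\mu,\Sigma)$ be the Gaussian density. Fix $X_0\in\mathcal S$. For $1\le k\le K$, fix means $\mu_0^{(k)}$, positive definite matrices $\Sigma_0^{(k)}$, and weights $W_0^{(k)}>0$ that sum to one. When $X_n$ is observed, set

$$
\nu_n^{(k)}=\frac{W_{n-1}^{(k)}N_d(X_n;\mu_{n-1}^{(k)},\Sigma_{n-1}^{(k)})}{\sum_l W_{n-1}^{(l)}N_d(X_n;\mu_{n-1}^{(l)},\Sigma_{n-1}^{(l)})},\qquad W_n^{(k)}=W_{n-1}^{(k)}+\nu_n^{(k)}. \tag{2.1}
$$

We omit the superscript when discussing a single component. Given gains $\rho_n$, put

$$
\gamma_n=\nu_n/W_n,\qquad a_n=\rho_n\gamma_n,\qquad u_n=X_n-\mu_{n-1},
$$

and update

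$$
\mu_n=(1-a_n)\mu_{n-1}+a_nX_n,\qquad \Sigma_n=(1-a_n)\Sigma_{n-1}+a_n(1-\gamma_n)u_nu_n^\top. \tag{2.2}
$$

This is BCD's recursion, their mixture weights being $W_n^{(k)}/(n+1)$. Formula (2.1) is defined only while the $\Sigma_n^{(k)}$ are positive definite. That is automatic when all $\rho_n\le1$. Larger gains are allowed whenever the algorithm remains defined.

The global estimates $\mu_n^{\langle w\rangle},\Sigma_n^{\langle w\rangle}$ follow (2.2) with $a_n=\gamma_n=1/(n+1)$, starting from a positive semidefinite $\Sigma_0^{\langle w\rangle}$.

### 2.2 Regions and Proposal Distribution

Let

$$
p_n^{(k)}(x)=(x-\mu_n^{(k)})^\top(\Sigma_n^{(k)})^{-1}(x-\mu_n^{(k)})+\log\det\Sigma_n^{(k)}. \tag{2.3}
$$

The region $\mathcal S_n^{(k)}$ consists of the points at which $k$ minimizes $p_n^{(k)}(x)$, that is, maximizes the Gaussian density. Ties go to the smallest index. Write $V_n(x)=\Sigma_n^{(k)}$ for $x\in\mathcal S_n^{(k)}$. For constants $\alpha\in(0,1)$, $\epsilon>0$, and $s_d=2.38^2/d$, the proposal density is

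$$
q_n(x,y)=(1-\alpha)N_d\big(y;x,s_d(V_n(x)+\epsilon\mathbf I_d)\big)+\alpha N_d\big(y;x,s_d(\Sigma_n^{\langle w\rangle}+\epsilon\mathbf I_d)\big).
$$

The Metropolis–Hastings kernel $P_n$ leaves $\pi$ invariant, and its accepted moves have density

$$
\kappa_n(x,y)=\min\Big\{q_n(x,y),\ \frac{\pi(y)}{\pi(x)}\,q_n(y,x)\Big\}. \tag{2.4}
$$

The ratio is read as $0$ if $\pi(y)=0$, and as $\infty$ if $\pi(x)=0<\pi(y)$. Given the history $\mathcal F_n$, the state $X_{n+1}$ is drawn from $P_n(X_n,\cdot)$.

The adaptation parameter $\Gamma_n$ collects the means and the regularized matrices $\Sigma_n+\epsilon\mathbf I_d$, both local and global. BCD's Section 2.1.4 can also be read as using the regularized matrices in (2.3). We cover both readings.

## 3. THEORETICAL RESULTS

Write $\|\cdot\|$ for the total variation norm, $\|m\|=\sup_B|m(B)|$. The following criterion applies to any adapted process on a Borel set $\mathcal S\subset\mathbb R^d$ for which $\mathcal L(X_{n+1}\mid\mathcal F_n)=P_n(X_n,\cdot)$, with $\mathcal F_n$-measurable kernels $P_n$.

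**Proposition 1.** *Suppose that $\pi P_n=\pi$ and $P_n(x,\cdot)\ge\delta\pi$ for all $n$ and $x$, where $\delta\in(0,1)$ is a constant. Suppose that for every $t>0$ there are $\mathcal F_n$-measurable random sets $G_n$ with $\pi(\mathcal S\setminus G_n)\le t$ such that, for each fixed $j$,*

$$
D_{n,j}:=1_{G_n}(X_{n+j})\,\big\|P_{n+j}(X_{n+j},\cdot)-P_n(X_{n+j},\cdot)\big\|
$$

*satisfies $\limsup_n\mathbf E D_{n,j}\le t$. Then $\|\mathcal L(X_n)-\pi\|\to0$, and $n^{-1}\sum_{i=1}^nf(X_i)\to\pi(f)$ in probability for every bounded measurable $f$.*

The assumptions for RAPTOR are those of BCD:

**(A1)** The set $\mathcal S$ is compact, and $\pi$ vanishes off $\mathcal S$, is continuous on $\mathcal S$, and is positive in its interior.

**(A2)** $\rho_1\ge\rho_2\ge\cdots$, and every $\rho_n$ is positive.

**(A3)** $\sum_n a_n^{(k)}<\infty$ almost surely, for each $k$.

BCD state (A3) in the equivalent form that the tails of these series vanish.

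**Theorem 1** (BCD). *For the algorithm of Section 2, with a target satisfying* (A1):

(a) *Under* (A2), *$\|\mathcal L(X_n)-\pi\|\to0$.*

(b) *Under* (A2) *and* (A3), *$\Gamma_n$ converges in probability. More precisely, the parameters of the $K$ components converge almost surely, and $\mu_n^{\langle w\rangle}$ and $\Sigma_n^{\langle w\rangle}$ converge in probability to the mean and covariance of $\pi$.*

BCD do not repeat (A1) in their statement of (b). It has to be understood there, since (b) is false without it (Section 4.2). From (A1) we use only that $\pi$ is bounded and has compact support.

The proof is in Sections A.1–A.4. Those sections are complete by themselves when (A3) holds, as it does for BCD's choice $\rho_n=n^{-1.1}$, or when the regions use regularized matrices. Section A.5 handles the remaining case, in which the matrices in (2.3) might approach singularity. Only there do we use an outside limit theorem, the *martingale strong law*: if $h_i$ is adapted and uniformly bounded, then $n^{-1}\sum_{i\le n}\{h_i-\mathbf E(h_i\mid\mathcal F_{i-1})\}\to0$ almost surely (Hall and Heyde 1980, chap. 2).

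## 4. EXAMPLES

Neither example is used in the proof of Theorem 1.

### 4.1 Failure of Diminishing Adaptation

Diminishing Adaptation requires that $D_n=\sup_x\|P_{n+1}(x,\cdot)-P_n(x,\cdot)\|\to0$ in probability. Take $d=1$, $K=2$, $\pi$ uniform on $[-1,1]$, initial means $0$, initial variances $1/4$ and $1$, and $\rho_n=\tau n^{-1.1}$. Then (A1)–(A3) hold.

Fix a small $\eta>0$. For small enough $\tau$, the component parameters stay close to their initial values on every path. The positive boundary point $b_n$ then satisfies $|b_n-b_0|<\eta$, where $b_0=\sqrt{(\log4)/3}$, and region 1 lies to its left.

Given $\mathcal F_n$, the quantity $p_{n+1}^{(1)}(b_n)-p_{n+1}^{(2)}(b_n)$ is a real analytic function of $X_{n+1}\in\mathbb R$. It tends to $-\infty$ as $X_{n+1}\to\infty$, because the update of the first component vanishes while the second variance diverges. It therefore has finitely many zeros in $\mathcal S$. The minorization (A.4) gives $\mathbf P(b_{n+1}\ne b_n)\ge\delta$.

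On this event, choose $x$ strictly between $b_n$ and $b_{n+1}$, and consider moves into $J=[b_0-2\eta,b_0-\eta]$. At one of the two times, $x$ is in region 1 and all these moves are accepted. At the other, $x$ is in region 2. The proposal density on $J$ is then smaller by a fixed amount for large $n$, since the local variance is larger and the global term has changed by $o(1)$. Hence $\mathbf P(D_n\ge c)\ge\delta$ for some $c>0$ and all large $n$.

### 4.2 A Target With Unbounded Support

Take $d=K=1$, $\pi$ standard Cauchy, and $\rho_n=n^{-1.1}$, so that (A2) and (A3) hold. Suppose that $\Gamma_n$ has a finite limit in probability, and let $P$ be the random walk Metropolis kernel with the limiting parameter. Then $\sup_x\|P_n(x,\cdot)-P(x,\cdot)\|\to0$ in probability.

Let $m_n$ be the empirical law of $X_1,\dots,X_n$, and let $f_s(x)=e^{isx}$. Along a subsequence, almost surely, the variances of $m_n$ are bounded, because $\Sigma_n^{\langle w\rangle}$ converges. By the martingale strong law we may also arrange that $m_n(Pf_s-f_s)\to0$ for all rational $s$. Fix such a path, and pass to a further subsequence on which the means converge in $[-\infty,\infty]$.

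If their limit is finite, $m_n$ has a weak limit point with finite variance. Since $Pf_s$ is continuous, this limit is $P$-invariant. By irreducibility it equals $\pi$, which is impossible.

If their limit is infinite, $m_n$ escapes from every compact set. As $|x|\to\infty$ we have $Pf_s(x)-\varphi(s)f_s(x)\to0$, where $\varphi$ is the characteristic function of the proposed increment and $\varphi(s)<1$ for $s\ne0$. Thus $m_n(f_s)\to0$ for rational $s\neq0$. For small $s$ this contradicts $|m_n(f_s)|\ge1-s^2\operatorname{Var}(m_n)/2$. So $\Gamma_n$ does not converge in probability.

## 5. CONCLUSION

For compactly supported targets, the ergodicity of RAPTOR follows from a contraction inequality and a volume estimate. The argument does not need the partition to converge or the mixture components to stay apart. Proposition 1 may be useful for other samplers with moving regions. An extension to unbounded supports would require a replacement for the global minorization.

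## APPENDIX: PROOFS

### A.1 Proof of Proposition 1

Fix $t$ and $n$, and put $L_j=\mathcal L(X_{n+j}\mid\mathcal F_n)$. For a Borel set $B$, define the $\mathcal F_n$-measurable function

$$
g(x)=1_{G_n}(x)\{P_n(x,B)-\delta\pi(B)\}.
$$

The minorization, applied to $B$ and to its complement, gives $0\le g\le1-\delta$. Invariance gives $\pi(g)\ge(1-\delta)\pi(B)-t$. Moreover,

$$
P_{n+j}(X_{n+j},B)\ge\delta\pi(B)+g(X_{n+j})-D_{n,j}.
$$

On $G_n$ this follows from the definition of $D_{n,j}$, and off $G_n$ it is the minorization. Condition on $\mathcal F_n$ and use $L_j(g)\ge\pi(g)-(1-\delta)\|L_j-\pi\|$ to obtain

$$
\pi(B)-L_{j+1}(B)\le(1-\delta)\|L_j-\pi\|+t+\mathbf E(D_{n,j}\mid\mathcal F_n).
$$

The supremum of the left side over a countable generating algebra is $\|L_{j+1}-\pi\|$. Thus $d_j=\limsup_n\mathbf E\|L_j-\pi\|$ satisfies $d_{j+1}\le(1-\delta)d_j+2t$. Since $t$ is arbitrary,

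$$
\limsup_n\mathbf E\big\|\mathcal L(X_{n+j}\mid\mathcal F_n)-\pi\big\|\le(1-\delta)^j. \tag{A.1}
$$

Hence $\limsup_n\|\mathcal L(X_n)-\pi\|\le(1-\delta)^j$ for every $j$, which proves ergodicity.

For the weak law, assume $|f|\le1$ and $\pi(f)=0$. By (A.1), $\limsup_n|\mathbf Ef(X_n)f(X_{n+j})|\le2(1-\delta)^j$. The block means $Z_i=\ell^{-1}\sum_{j<\ell}f(X_{i+j})$ therefore satisfy $\limsup_i\mathbf EZ_i^2\le4/(\delta\ell)$. The averages of $f(X_i)$ and of $Z_i$ over $1\le i\le n$ differ by at most $2\ell/n$. Let $n\to\infty$ and then $\ell\to\infty$. ∎

### A.2 Bounds on the Parameters and Kernels

We write $|\cdot|$ for the Euclidean or operator norm. In Sections A.2–A.4, $c$ and $C$ denote positive nonrandom constants that do not depend on $n$, $j$, or $t$.

For each component,

$$
\gamma_n^2\le\frac{\nu_n}{W_{n-1}W_n}=\frac1{W_{n-1}}-\frac1{W_n},\qquad\text{so}\qquad\sum_na_n^2\le\frac{\rho_1^2}{W_0}. \tag{A.2}
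$$

Thus $\gamma_n\to0$ and $a_n\to0$ on every path. At most $\rho_1^2/W_0$ steps have $a_n>1$, and these have $a_n\le\rho_1$. All other steps in (2.2) are convex combinations. Since $\mathcal S$ is bounded, the means, and then the covariances, are bounded by a constant. Consequently,

$$
|\mu_n-\mu_{n-1}|+|\Sigma_n-\Sigma_{n-1}|\le Ca_n. \tag{A.3}
$$

The global estimates are also bounded, and have increments at most $C/n$.

All proposal covariances now lie between $s_d\epsilon\mathbf I_d$ and $C\mathbf I_d$, so $c\le q_n\le C$ on $\mathcal S\times\mathcal S$. By (2.4), $\kappa_n(x,y)\ge c\,\pi(y)/\sup\pi$. Hence there is a constant $\delta\in(0,1)$ with

$$
P_n(x,\cdot)\ge\delta\pi\qquad\text{for all }n\text{ and all }x\in\mathcal S. \tag{A.4}
$$

### A.3 Proof of Theorem 1(a)

*Step 1: The discarded set.* Let $\lambda_n^{(k)}$ be the smallest eigenvalue of $\Sigma_n^{(k)}$, and let $e_n^{(k)}$ be a measurably chosen unit eigenvector for it. Given $t>0$, obtain $G_n$ by removing from $\mathcal S$:

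(i) the sets $\{|p_n^{(k)}-p_n^{(l)}|\le t^3\}$, for all pairs with $|\Sigma_n^{(k)}-\Sigma_n^{(l)}|>t$;

(ii) the slabs $\{x:|(x-\mu_n^{(k)})^\top e_n^{(k)}|\le t\}$, for all $k$.

The slabs are needed only in Section A.5, and each meets $\mathcal S$ in volume at most $Ct$.

For a pair in (i), the identity $\Sigma-\Sigma'=\Sigma(\Sigma'^{-1}-\Sigma^{-1})\Sigma'$ shows that the two inverse matrices differ by at least $ct$ in norm. On every line in a suitable direction, $p_n^{(k)}-p_n^{(l)}$ is therefore a quadratic whose leading coefficient has modulus at least $ct$. Such a quadratic has modulus at most $t^3$ only within distance $Ct$ of one of its two complex roots. Fubini's theorem gives

$$
\operatorname{vol}(\mathcal S\setminus G_n)\le Ct,\qquad\text{and so}\qquad\pi(\mathcal S\setminus G_n)\le Ct. \tag{A.5}
$$

*Step 2: The local covariance changes little on $G_n$.* Fix $j\ge1$ and put $A_n=a_{n+1}+\dots+a_{n+j}$, which tends to zero. For large $n$, (2.2) gives $\Sigma_{n+j}\succeq\Sigma_n/2$. On bounded sets with $\Sigma\succeq\frac12\lambda_n\mathbf I_d$, the derivative of (2.3) in $(\mu,\Sigma)$ is at most $C/\lambda_n^2$. Hence, by (A.3),

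$$
\sup_{\mathcal S}|p_{n+j}-p_n|\le CA_n/\lambda_n^2. \tag{A.6}
$$

Call $k$ *active* at time $n$ if $G_n$ meets $\mathcal S_n^{(k)}\cup\mathcal S_{n+j}^{(k)}$.

**Lemma 1.** *Under* (A1) *and* (A2), *the maximum of $A_n^{(k)}/(\lambda_n^{(k)})^2$ over active $k$ tends to zero almost surely.*

Under (A3) this is immediate, because $\lambda_n\ge\lambda_N\prod_{i>N}(1-a_i)>0$ for large $N$ and all $n\ge N$. If the regions use the regularized matrices, use those matrices in Steps 1 and 2. Then $\lambda_n\ge\epsilon$, and the lemma is again immediate. The general case is proved in Section A.5.

Let $x\in G_n\cap\mathcal S_n^{(k)}\cap\mathcal S_{n+j}^{(l)}$. Since $k$ is a minimizer at time $n$ and $l$ is a minimizer at time $n+j$,

$$
0\le p_n^{(l)}(x)-p_n^{(k)}(x)\le\{p_n^{(l)}(x)-p_{n+j}^{(l)}(x)\}+\{p_{n+j}^{(k)}(x)-p_n^{(k)}(x)\}.
$$

By (A.6) and Lemma 1, the right side is at most $t^3$ for large $n$, uniformly in $x$. As $x$ was not removed in (i), we must have $|\Sigma_n^{(k)}-\Sigma_n^{(l)}|\le t$. With (A.3), this shows that almost surely

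$$
\limsup_n\omega_n\le t,\qquad\text{where}\quad\omega_n=\sup_{G_n}|V_{n+j}-V_n|+|\Sigma_{n+j}^{\langle w\rangle}-\Sigma_n^{\langle w\rangle}|.
$$

*Step 3: The kernel changes little on $G_n$.* The proposal density is Lipschitz in its two regularized covariances and is at least $c$. So on $G_n\times G_n$, each of $q_n$ and $q_{n+j}$ is at most $1+C\omega_n$ times the other. By (2.4), the same is true of $\kappa_n$ and $\kappa_{n+j}$, whatever the value of $\pi(y)/\pi(x)$. Both are bounded by $C$. Thus, for $x\in G_n$,

$$
\|P_{n+j}(x,\cdot)-P_n(x,\cdot)\|\le\int_{\mathcal S}|\kappa_{n+j}(x,y)-\kappa_n(x,y)|\,dy\le C\omega_n+C\operatorname{vol}(\mathcal S\setminus G_n).
$$

Therefore $\limsup_nD_{n,j}\le Ct$ almost surely. Since $D_{n,j}\le1$, Fatou's lemma gives $\limsup_n\mathbf ED_{n,j}\le Ct$. Together with (A.4) and (A.5), this verifies the hypotheses of Proposition 1 after rescaling $t$. ∎

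### A.4 Proof of Theorem 1(b)

By (A.3) and (A3), the increments of $\mu_n^{(k)}$ and $\Sigma_n^{(k)}$ are almost surely summable, so these sequences converge. For the global estimates, induction in (2.2) gives

$$
\mu_n^{\langle w\rangle}=\frac1{n+1}\sum_{i=1}^nX_i+O(1/n),\qquad
\Sigma_n^{\langle w\rangle}+\mu_n^{\langle w\rangle}\mu_n^{\langle w\rangle\top}=\frac1{n+1}\sum_{i=1}^nX_iX_i^\top+O(1/n).
$$

The weak law of Proposition 1 applies to both sums, since $\mathcal S$ is bounded. ∎

### A.5 Proof of Lemma 1

Here $c$ and $C$ may depend on $t$, $j$, and the sample path. Let $\rho=\lim\rho_n$. Set $r=1/3$ if $\rho=0$, and $r=\rho+1$ otherwise. Since $r>\rho$ and $\gamma_n\to0$, for all $n$ beyond some $N$ we have $\gamma_n\le1/2$ and

$$
1-a_n\ge(1-\gamma_n)^r=(W_{n-1}/W_n)^r.
$$

Multiplying (2.2) by $W_n^r$ gives, for every component and all $n>N$,

$$
W_n^r\Sigma_n\succeq W_{n-1}^r\Sigma_{n-1}+\tfrac{\rho}{2}W_n^{r-1}\nu_nu_nu_n^\top. \tag{A.7}
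$$

In particular $\lambda_n\ge cW_n^{-r}$, so

$$
A_n\le j\rho_1/W_n\le C\lambda_n^{1/r}. \tag{A.8}
$$

If $\rho=0$, then (A.8) gives $A_n/\lambda_n^2\le CA_n^{1/3}\to0$, and we are done. Assume from now on that $\rho>0$, so $r>1$. It suffices to bound $\lambda_n^{(k)}$ away from zero for active $k$.

*Step 1: Some component is nondegenerate.* For unit vectors $v=(v_1,\dots,v_K)$, put

$$
h_i(v)=\min\big\{1,(v_1^\top u_i^{(1)})^2,\dots,(v_K^\top u_i^{(K)})^2\big\}.
$$

Choose $w\in(0,1)$ so small that any $K$ slabs of half-width $w$ have total $\pi$-probability at most $1/2$. By (A.4), $\mathbf E(h_i(v)\mid\mathcal F_{i-1})\ge\delta w^2/2$. The functions $h_i$ have a common nonrandom Lipschitz constant. The martingale strong law, applied on a finite net of values of $v$, therefore shows that almost surely

$$
\inf_v\sum_{N<i\le n}h_i(v)\ge cn\qquad\text{for all large }n. \tag{A.9}
$$

Fix such an $n$, take $v_k=e_n^{(k)}$, and put $H_m^{(k)}=\sum_{N<i\le m}\nu_i^{(k)}h_i(v)$. Then $H_m^{(k)}\le W_m^{(k)}\le m+1$. Summing (A.7) in the direction $v_k$ gives, for component $k$,

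$$
(n+1)^r\lambda_n\ge\frac\rho2\sum_{N<i\le n}H_i^{r-1}(H_i-H_{i-1})\ge\frac{\rho}{2r}H_n^r.
$$

Since $\sum_k\nu_i^{(k)}=1$, (A.9) gives $\sum_kH_n^{(k)}\ge cn$. Hence $\max_k\lambda_n^{(k)}\ge c$ for all large $n$.

*Step 2: Nearly singular components are inactive.* Let $n$ be large, $x\in G_n$, and $m\in\{n,n+j\}$. For any component, (ii), (A.3), and (A.8) give

$$
|(x-\mu_m)^\top e_n|\ge t/2,\qquad e_n^\top\Sigma_me_n\le\lambda_n+CA_n\le C\lambda_n^{1/r}.
$$

Also $\Sigma_m\succeq\frac12\lambda_n\mathbf I_d$. The Cauchy–Schwarz inequality $(z^\top e)^2\le(e^\top\Sigma e)(z^\top\Sigma^{-1}z)$ now yields the lower bound in

$$
c\lambda_n^{-1/r}+d\log(\lambda_n/2)\le p_m(x)\le C/\lambda_n,
$$

and the upper bound follows directly from (2.3). By Step 1 and the upper bound, $\min_kp_m^{(k)}(x)\le C$. The lower bound tends to infinity as $\lambda_n\to0$. So any component that attains the minimum has $\lambda_n^{(k)}\ge c$. Since $A_n^{(k)}\to0$, the lemma follows. ∎
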